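# Deterministic Navier–Stokes solvers have random limits for Gaussian initial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models of fluid flow are trained on deterministic simulations, yet they return broad ensembles. The proposed explanation is that, under mesh refinement, the joint law of input and output converges to a limit in which the output is no longer a function of the input. We prove that this happens for the unforced two-dimensional Navier–Stokes equations with a fixed, translation-invariant Gaussian prior and no added noise. For almost every datum the spectral approximations diverge. Their joint law with the datum converges, and the limit is the same for a broad class of spectral schemes. The limiting conditional law has no atoms, is carried by classical solutions, and equals the limit of ensembles with redrawn small scales. It can be made arbitrarily close to any prescribed homogeneous Gaussian perturbation ensemble. The data have infinite energy and lie just below the critical regularity, at which the effect is impossible. The proof builds an inverse cascade whose phases obey Tsirelson's equation.

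## 1. Introduction.

Unstable flows can usually be predicted only in distribution. Refining the mesh may change a computed realization completely while leaving means, variances and spectra in place. This observation underlies the numerical theory of statistical solutions [2, 3] and, more recently, the use of generative models as flow solvers.

Molinaro et al. [1] trained a conditional diffusion model on the inputs and outputs of a deterministic solver, with one output per input. From a single input, the model generated an ensemble with the statistics of perturbed simulations. Networks trained by least squares produced only the mean. Since the training pairs lie on the graph of a function, this needs an explanation.

The explanation in [1] rests on a premise. As the resolution grows, the outputs of the solver do not converge, but their joint law with the input does, and the limiting conditional law is *spread out*. The premise is verified there for two explicit oscillating maps of an interval. For the equations of fluid motion it is supported by computations.

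It is a demanding premise. Nothing random is added to the equation or the solver, and the prior is the same at every resolution. Each computed flow is a function of the datum. The limit must nevertheless contain randomness that the *entire* datum does not determine, and it must do so for typical data. Theorems on randomized data usually go the other way, since randomization tends to improve well-posedness [4].

Our goal is to prove the premise for the Navier–Stokes equations themselves. We show that any sufficiently regular prior acquires this behavior when a suitable Gaussian field is added at arbitrarily high wavenumbers. The resulting problem has a scheme-independent solution in law, although its approximations converge for almost no datum. Both conclusions of [1] then follow for a true fluid equation: insensitive regression models collapse to the mean, and insensitive denoisers learn the limiting conditional law.

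## 2. Problem formulation and setup

On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, with a fixed viscosity $\nu>0$, consider
$$\partial_tu+B(u,u)=\nu\Delta u,\qquad u(0)=\bar u,\qquad B(u,w)=\mathbb P\operatorname{div}(u\otimes w).\tag{1}$$
All velocity fields are real, divergence-free and of mean zero. The operator $\mathbb P$ projects onto such fields. Let $X^p$ be the space with norm
$$\|u\|_p=\sum_{\xi\ne0}|\xi|^p|\hat u(\xi)|.$$
The space $X^{-1}$ of Lei and Lin [5] is critical for (1), and it contains $H^\alpha$ for every $\alpha>0$. Data in $X^{-1}$ have unique global solutions, denoted $S\bar u=(S_t\bar u)_{t\ge0}$; see Lemma 3. We write $u_{\le L}$ for the part of $u$ with $|\xi|\le L$.

A *spectral scheme* assigns to each resolution $N$ the solution $u^N$ of
$$\partial_tu^N+\Pi_NB(u^N,u^N)=\nu\Delta u^N-d_N(D)u^N,\qquad u^N(0)=\chi_N(D)\bar u.\tag{2}$$
Here $\Pi_N$ projects onto a symmetric set $\Lambda_N$ of wavevectors, and $d_N\ge0$ and $0\le\chi_N\le1$ are even multipliers. We require that:

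- $\chi_N$ is supported in $\Lambda_N\cap\{|\xi|\le N\}$;
- $\xi\in\Lambda_N$, $\chi_N(\xi)=1$ and $d_N(\xi)=0$ whenever $|\xi|\le\sqrt N$;
- either $\Lambda_N$ is finite, or $\Pi_N$ is the identity and $d_N=0$.

This covers the Fourier–Galerkin method, spectral viscosity methods [6] acting above $\sqrt N$, and the exact flow from projected data.

Paths lie in $\mathcal Y=C([0,\infty);X^{-2})\cap C((0,\infty);C^\infty)$, with locally uniform convergence and a bounded metric for it. We compare laws in the bounded Lipschitz distance $d_{BL}$. For the velocity at one time, this distance is taken over $L^2$.

## 3. Results

**Theorem 1.** *Let $v$ be any random field in $X^{-1}$. Let $Z$ be any centered, translation-invariant Gaussian field in $X^{-1}$, and let $t_0,\epsilon_0,N_0>0$. There is a centered, translation-invariant Gaussian field $\zeta$ that is independent of $v$, has no modes in $|\xi|\le N_0$, and lies almost surely in $X^p$ for every $p<-1$, with the following property. Let*
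$$\bar u=v+\zeta,\qquad \bar\mu=\mathrm{Law}(\bar u).$$
*There is a single kernel $P(du\,|\,\bar u)$ on $\mathcal Y$ such that, for every spectral scheme:*

1. ***The joint law converges.*** *As $N\to\infty$, $\mathrm{Law}(\bar u,u^N)\to\bar\mu(d\bar u)P(du\,|\,\bar u)$ weakly on $X^{-2}\times\mathcal Y$.*

2. ***The limit is spread out.*** *For $\bar\mu$-almost every $\bar u$, the measure $P(\cdot\,|\,\bar u)$ is carried by paths that solve (1) classically for $t>0$ and satisfy $u(0)=\bar u$. Its marginal $P_t(\cdot\,|\,\bar u)$ has no atoms at any time $t>0$.*

3. ***Samples diverge.*** *Fix $t>0$ and a sequence $N_i\to\infty$. Almost surely, $u^{N_i}(t)$ does not converge, even in distributions.*

4. ***The limit is the law of small-scale ensembles.***
$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \mathbb E\,d_{BL}\big(\mathrm{Law}(u^N\,|\,\bar u_{\le L}),\,P(\cdot\,|\,\bar u)\big)=0 .$$

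5. ***The spread can be prescribed.*** *With $\mathcal Q(w)=\mathrm{Law}\,S_{t_0}(w+Z)$ for deterministic $w$,*
$$\mathbb E\,d_{BL}\big(P_{t_0}(\cdot\,|\,\bar u),\,\mathcal Q(v)\big)\le\epsilon_0 .$$

If $v$ is a centered homogeneous Gaussian field, then so is $\bar u$. It can be nondegenerate, with a Kolmogorov spectrum over an arbitrarily long range. The regularity is optimal in the scale $X^p$: for data in $X^{-1}$ every scheme converges to $S\bar u$, by Proposition 5 with zero amplitudes.

The ensemble in (4) keeps the large scales of one datum and redraws the rest from the prior. Thus (1) and (4) say that one simulation per input and many simulations per input lead to the same kernel. By (5), the remaining uncertainty can be macroscopic, with a prescribed spectrum.

For the consequence for learning, fix $t>0$, a noise level $\sigma>0$, and a continuous observable $\mathcal O:L^2\to\mathbb R^d$ with $|\mathcal O|\le1$. Put $y^N=\mathcal O(u^N(t))$ and $y=\mathcal O(u(t))$, where $(\bar u,u)$ has the limit law. Let $\mathsf n$ be an independent standard Gaussian vector. As in [1], we model the insensitivity of a network by a Lipschitz bound $L^*$, using the $X^{-2}$ norm for $\bar u$. Among $L^*$-Lipschitz maps into the unit ball, let $\Psi^{N,L^*}$ and $D^{N,L^*}$ minimize, respectively,
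$$\mathbb E|\Psi(\bar u)-y^N|^2\qquad\text{and}\qquad\mathbb E|D(y^N+\sigma\mathsf n,\bar u)-y^N|^2 .$$

**Corollary 2.** *As $N\to\infty$ and then $L^*\to\infty$, in $L^2$ of the limit law,*
$$\Psi^{N,L^*}\to\mathbb E[y\,|\,\bar u],\qquad D^{N,L^*}\to\mathbb E[y\,|\,y+\sigma\mathsf n,\bar u].$$
*Moreover, every bounded measurable $\Psi$ satisfies*
$$\lim_{N\to\infty}\mathbb E|\Psi(\bar u)-y^N|^2\ge\mathbb E\operatorname{Var}(y\,|\,\bar u).$$
*The right side is positive if $\mathcal O$ is an injective function of sufficiently many Fourier modes.*

The second limit is the exact denoiser of the spread-out kernel. At every finite $N$, by contrast, the exact denoiser ignores its noisy argument.

## 4. Theory

We summarize the mechanism here. Complete proofs are in the Supplementary Information.

Take $\nu=1$, and measure each Fourier mode by the amplitude of its stream function. Modes of wavenumber $n$ decay in a time of order $n^{-2}$. If some of their wavevectors add up to a much smaller vector $\eta$, their Reynolds stress leaves behind a mode at $\eta$. Its amplitude is of order one, however large $n$ is.

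Two nearly parallel modes leave behind the product of their amplitudes. We call such a pair an *amplifier*. A chain of amplifiers would multiply a signal by one Gaussian after another, which drives its modulus to zero or infinity. So the signal must also saturate.

For this we use a *limiter*. The signal $z$ is a shear flow, which tilts and damps a weak packet of Kelvin waves. The packet leaves behind a mode proportional to
$$\mathbf G(z)=\frac z{|z|}G(|z|),\qquad G(r)\asymp\frac r{1+r^2}.$$
Alternating the two blocks gives, up to small errors,
$$z_{k-1}=A\,g_k\,\mathbf G(z_k).$$
Larger $k$ means smaller scales, and $g_k$ is a product of three Gaussian coefficients of the datum. Weak seeds at every level start the cascade wherever the mesh cuts it off.

The modulus forgets where the cascade started, because $\log G$ is a contraction in the variable $\log r$. The phase does not forget:
$$\arg z_{k-1}=\arg z_k+\arg g_k .$$
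This is Tsirelson's equation on the circle [7, 8]. Its solution is unique in law, but it is not a function of the sequence $(g_k)$. At finite resolution the phase depends on the smallest resolved coefficients. In the limit it is independent of all of them.

## 5. Concluding remarks

The closest analytic work is that of Coiculescu and Palasek [9], who built two smooth solutions from one specially designed critical datum by an infinite inverse cascade; see also [10]. We take from them the idea of iterating a transfer from high to low frequencies across widely separated scales. The single transfer goes back to Bourgain and Pavlović [11]. In [9], the oscillations at each scale are tailored to those at the scale below. Independent Gaussian coefficients cannot be tailored in this way, and the limiter replaces that step. Kelvin waves and their stress are classical [12, 13]. Inverse cascades also appear in recent non-uniqueness results for the Euler equations [14, 15]. These works concern particular data and do not address a limit law.

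The idea that small scales make large scales random goes back to Lorenz [16]. It is now studied as spontaneous stochasticity, mostly in model systems with a vanishing added noise [17, 18, 19]. Convergence in law from Gaussian data was proved for the Benjamin–Bona–Mahony equation in [20], after a renormalization that depends on the cutoff. Neither device is used here. The convergence results for statistical and generative solvers in [21, 22] are conditional and hold along subsequences. To our knowledge, Theorem 1 is the first proof for the Navier–Stokes equations that a fixed Gaussian ensemble has a unique limit law and no pathwise limit.

The theorem has limits. The field $\zeta$ has a very lacunary spectrum and infinite energy, and the viscosity is fixed. Infinite energy is unavoidable at fixed viscosity in two dimensions, since $L^2$ data have unique solutions. We prove nothing about the finite-energy inviscid limit or the datasets of [1]. Corollary 2 retains the Lipschitz model of training from [1], but does not assume that the limiting denoiser is Lipschitz.

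---

# Supplementary Information

## 6. Methods

This section states the ingredients and constructs $\zeta$. The proofs are in Section 7.

### 6.1 Conventions

By the scaling $u\mapsto\nu u(\nu t)$, we may take $\nu=1$. Write $\xi^\perp=(-\xi_2,\xi_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\hat\eta=\eta/|\eta|$. A standard complex Gaussian has density $e^{-|z|^2}/\pi$. Set
$$[u]_{\tau,p}=\sup_{t\ge\tau}\|u(t)\|_p,\qquad [u]_*=\sup_{t\ge0}\|u(t)\|_{-2}.$$

We use three classical facts about (1) in two dimensions [23].

- **(C1)** An $L^2$ datum has a unique global solution, which is smooth for $t>0$ and decays exponentially. Energy estimates bound $[u]_{\tau,p}$ in terms of $\tau$, $p$ and $\|u(0)\|_{L^2}$. The same bounds hold for (2), because $\Pi_N$ and $d_N(D)$ commute with derivatives and $d_N\ge0$.
- **(C2)** Solutions depend smoothly on parameters in smooth data. All derivatives, including those in the parameters, are $O(e^{-t/2})$, uniformly on compact families.
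- **(C3)** Two solutions that are smooth for $t>0$ and agree at one positive time agree at all positive times.

Let $\mathcal E=C_b([0,\infty);X^{-1})\cap L^1(0,\infty;X^1)$, normed by the sum of the two norms. We have
$$\|B(u,w)\|_{-1}\le\|u\|_0\|w\|_0,\qquad\|u\|_0^2\le\|u\|_{-1}\|u\|_1.\tag{3}$$

**Lemma 3 (Stability).**

*(a) Let $u\in\mathcal E$ solve the equation in (1) or (2). Let $w\in\mathcal E$ solve it up to a residual $\mathsf r$. In case (2), assume both lie in the range of $\Pi_N$. Put*
$$Q=\int\|w\|_0^2\,dt,\qquad\delta=\|u(0)-w(0)\|_{-1}+\int\|\mathsf r\|_{-1}\,dt.$$
*If $e^{4Q}\delta<1/4$, then $\|u-w\|_{\mathcal E}\le3e^{4Q}\delta$. The same holds on finite time intervals.*

*(b) Equation (1) has a continuous solution map $S:X^{-1}\to\mathcal E$. For $t>0$ and every $p$, the map $S_t:X^{-1}\to X^p$ is continuous.*

### 6.2 Initial layers

A *cell datum* is a smooth real function $\Phi(\theta,y)$ on $\mathbb T\times\mathbb T^2$ with $\langle\Phi\rangle=0$, where $\langle\cdot\rangle$ is the average in $y$. Let $\Ps(s,\theta,y)$, written $\Psi$ from now on, be the mean-zero stream function of the solution of (1) in the variables $(s,y)$ with initial stream function $\Phi(\theta,\cdot)$. The *output profile* in the direction $\hat\eta$ is
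$$f(\theta)=\int_0^\infty\big\langle(\hat\eta\cdot\nabla_y\Psi)(\hat\eta^\perp\cdot\nabla_y\Psi)\big\rangle\,ds.\tag{4}$$

**Proposition 4 (Initial layer).** *Fix $\eta\in\mathbb Z^2\setminus\{0\}$, a compact set $\mathcal W\subset X^{-1}$, and a $C^\infty$-compact set $\mathcal K$ of cell data. For $w\in\mathcal W$, $\Phi\in\mathcal K$ and $n\in\mathbb N$, let*
$$u_n=S\big(w+\nabla^\perp[\Phi(\eta\cdot x,nx)]\big),\qquad u_\infty=S\big(w+\nabla^\perp[f(\eta\cdot x)]\big).$$
*Then, for all $\tau>0$ and $p$, uniformly in $w$ and $\Phi$ as $n\to\infty$,*
$$[u_n-u_\infty]_{\tau,p}\to0,\qquad[u_n-u_\infty]_*\le C_{\mathcal K}/|\eta|+o(1).\tag{5}$$
*The constant $C_{\mathcal K}$ depends only on $\mathcal K$.*

The next statement handles the last modes that a scheme resolves. For $\mathbf e\in\mathbb Z^2\setminus\{0\}$, put
$$\kappa(\mathbf e,\eta)=\frac{(\mathbf e\cdot\hat\eta)(\mathbf e\cdot\hat\eta^\perp)}{2|\mathbf e|^2}.$$

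**Proposition 5 (Cutoff).** *Fix $\eta$, $\mathbf e$ and $\mathcal W$ as above, an integer $M\ge1$, and $R\ge0$. Let $(\xi,\xi')$ be one of the pairs*

*(I) $(n\mathbf e,\ \eta-n\mathbf e)$, with $\kappa=\kappa(\mathbf e,\eta)\ne0$;*

*(II) $(n(M\mathbf e^\perp+\mathbf e),\ n(M\mathbf e^\perp-\mathbf e)+\eta)$.*

*Let $u_n$ be the output of any scheme, at any resolution $N\ge n/2$, from the datum*
$$w+\nabla^\perp\operatorname{Re}[ae^{i\xi\cdot x}+a'e^{i\xi'\cdot x}],\qquad w\in\mathcal W,\quad|a|,|a'|\le R.$$
*Then (5) holds, uniformly in all these choices, with $R^2$ in place of $C_{\mathcal K}$ and with*
$$u_\infty=S\big(w+\nabla^\perp\operatorname{Re}[\kappa'aa'e^{i\eta\cdot x}]\big).$$
*The real number $\kappa'$ depends only on the scheme, $N$, $\xi$ and $\xi'$. In case (I), $|\kappa'|\le2|\kappa|$ for large $n$. In case (II), $\kappa'=0$.*

### 6.3 The two building blocks

The first harmonic of a profile $f$ is $f_1=\pi^{-1}\int_0^{2\pi}f(\theta)e^{-i\theta}\,d\theta$.

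**Lemma 6 (Amplifier).** *Let $\varphi$ be a smooth periodic function of mean zero, and let $c\in\mathbb C$. The cell datum*
$$\varphi(\mathbf e\cdot y)+\operatorname{Re}[ce^{i\theta}e^{-i\mathbf e\cdot y}]$$
*has output profile $\kappa(\mathbf e,\eta)\operatorname{Re}[\varphi_1ce^{i\theta}]$, up to an additive constant.*

Define
$$\rho(\sigma)=\int_0^\infty\frac{\sigma t}{(1+\sigma^2t^2)^2}\,e^{-2t-2\sigma^2t^3/3}\,dt,\qquad G(r)=\frac1{2\pi}\int_0^{2\pi}\rho(r\cos\beta)\cos\beta\,d\beta .$$
Let $\mathbf G(z)=zG(|z|)/|z|$ and $\mathbf G(0)=0$.

**Lemma 7 (Limiter).**

*(a) Let $\eta$ be a positive multiple of $\mathbf e$. Let $\varepsilon^2F^{M,\varepsilon}(z,g_1,g_2)$ be the first harmonic of the output profile of*
$$\frac{M^2}4\operatorname{Re}[ze^{2i\mathbf e\cdot y}]+\varepsilon\operatorname{Re}\big[(\bar g_1e^{i\mathbf e\cdot y}+g_2e^{i\theta}e^{-i\mathbf e\cdot y})\,e^{iM\mathbf e^\perp\cdot y}\big].$$
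*Then $F^{M,\varepsilon}$ does not depend on $\mathbf e$, and locally uniformly on $\mathbb C^3$,*
$$\lim_{M\to\infty}\lim_{\varepsilon\to0}F^{M,\varepsilon}(z,g_1,g_2)=g_1g_2\,\mathbf G(z).$$

*(b) The function $G$ is smooth and $G(1)>0$. For $r>0$,*
$$G(1)\min(r,1/r)\le G(r)\le1/4,\qquad|rG'(r)|<G(r).$$

### 6.4 The cascade

Let $\Gamma_k=(g_{k,1},g_{k,2},g_{k,3},h_k)$, $k\ge1$, consist of independent standard complex Gaussians. Let $q_k=q/k^2$ with $0<q\le1$. Let $F_k$ be any measurable functions satisfying
$$|F_k(z,g_1,g_2)-g_1g_2\mathbf G(z)|\le q_k.\tag{6}$$
Consider the downward recursion
$$z_{k-1}=A\,g_{k,3}\big(F_k(z_k,g_{k,1},g_{k,2})+q_kh_k\big).\tag{7}$$
Since $G\le1/4$, we always have $\mathbb E|z_{k-1}|\le b:=4A$.

**Proposition 8 (Limit of the cascade).** *There are absolute constants $A$ and $C$ for which the following holds.*

*(a) There are laws $\pi_k$ with this property. Start (7) from any function $z_{K-1}$ of $\Gamma_K$ with $\mathbb E|z_{K-1}|\le b$. Then $\mathrm{Law}(z_k)\to\pi_k$ in total variation as $K\to\infty$, uniformly in the starting variable.*

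*(b) There is a process satisfying (7) for all $k\ge1$ in which $z_k\sim\pi_k$ is independent of $\Gamma_1,\dots,\Gamma_k$. It satisfies $\mathbb E|z_k|\le b$ and $\mathbb E|z_k|^{-1}\le C$. The angles*
$$\Theta_k=\arg z_k+\sum_{i\le k}\arg(g_{i,1}g_{i,2}g_{i,3})\pmod{2\pi}$$
*converge almost surely to a uniform angle $\Theta$ that is independent of the whole sequence $(\Gamma_k)$.*

*(c) There is a function $r>0$ of $(\Gamma_k)$, which does not depend on $q$ or $(F_k)$ and has all moments finite, such that*
$$\mathbb E\min\big(1,\ |z_0-re^{i\Theta}|/r\big)\le Cq.$$

### 6.5 The Gaussian ensemble

We run $J\ge1$ independent cascades. The $j$th ends at a wavevector $\eta_j\ne0$ with a weight $c_j\ge0$. These quantities, and the numbers $q,\delta\in(0,1)$, are arbitrary until the proof of Theorem 1(5).

**Amplitudes.** Put $\delta_k=\delta2^{-k}$. Let $\Gamma_{k,j}$ be independent Gaussian quadruples, independent of $v$. We call $k$ the *level*. Choose increasing compact sets $\mathcal V_k\subset X^{-1}$ and increasing radii $R_k$ such that
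$$\mathrm{Prob}(v\notin\mathcal V_k)+\mathrm{Prob}(\text{some Gaussian of level}\le k\text{ has modulus}>R_k)+Jb/R_k\le\delta_k.\tag{8}$$
By Lemma 7, choose $M_k\ge3$ and $\varepsilon_k$ so that $F^{M_k,\varepsilon_k}$ satisfies (6) when $|z|,|g_1|,|g_2|\le R_k$. Let $F_k$ equal $F^{M_k,\varepsilon_k}$ on that set and $g_1g_2\mathbf G(z)$ elsewhere.

**Directions.** Choose $\mathbf e_{1,j}\in\{(1,0),(1,1)\}$ with $\kappa(\mathbf e_{1,j},\eta_j)\ne0$. Let $\mathbf e_{k,j}$ alternate between these two vectors as $k$ increases.

**Modes.** The integers $n'_{k,j}<n_{k,j}$ are chosen in Proposition 9. Put $\xi_{0,j}=\eta_j$ and $\beta_{0,j}=c_j$. For $k\ge1$, put $\xi_{k,j}=2n_{k,j}\mathbf e_{k,j}$ and $\beta_{k,j}=M_k^2/4$. A signal $z\in\mathbb C^J$ entering level $k$ is the field
$$I_k(z)=\nabla^\perp\sum_j\beta_{k,j}\operatorname{Re}[z_je^{i\xi_{k,j}\cdot x}].$$

Fix $(k,j)$, and drop these indices from $n$, $n'$, $\mathbf e$ and the Gaussians. The number $\kappa=\kappa(\mathbf e,\xi_{k-1,j})$ is nonzero and depends only on directions. Define
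$$\psi^{\rm amp}_{k,j}=\operatorname{Re}\Big[\varepsilon_k^2q_k\,h\,e^{in'\mathbf e\cdot x}+\frac{A\beta_{k-1,j}}{\kappa\,\varepsilon_k^2}\,g_3\,e^{i(\xi_{k-1,j}-n'\mathbf e)\cdot x}\Big],$$
$$\psi^{\rm lim}_{k,j}=\varepsilon_k\operatorname{Re}\Big[\bar g_1e^{in(M_k\mathbf e^\perp+\mathbf e)\cdot x}+g_2e^{i(n(M_k\mathbf e^\perp-\mathbf e)+n'\mathbf e)\cdot x}\Big].$$
Let $\zeta_k$ be $\nabla^\perp$ of the sum of all these blocks in levels at most $k$, and let $\zeta=\lim_k\zeta_k$. This field is centered and Gaussian. Its law is translation invariant, because a translation only rotates each complex Gaussian coefficient.

Put
$$U_k(z)=S\big(v+\zeta_k+I_k(z)\big).$$
From now on, the vectors $z_k\in\mathbb C^J$ obey (7) in each coordinate. Let $E_k$ be the event that $v\in\mathcal V_k$, that all Gaussians of level at most $k$ have modulus at most $R_k$, and that the same bound holds for the coordinates of $z_k$. By (8), $\mathrm{Prob}(E_k^c)\le\delta_k$ whenever these coordinates have mean modulus at most $b$.

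**Proposition 9 (Reduction to the cascade).** *The integers $n_{k,j},n'_{k,j}$ and times $t_0\ge\tau_1>\tau_2>\dots\to0$ can be chosen so that $\zeta$ has the spectrum and regularity stated in Theorem 1, and so that the following holds.*

*(a) On $E_k$,*
$$[U_k(z_k)-U_{k-1}(z_{k-1})]_{\tau_k,k}\le\delta_k .$$
*If $k\ge2$, then also $[U_k(z_k)-U_{k-1}(z_{k-1})]_*\le2^{-k}$.*

*(b) For each scheme and all large $N$, there are a level $K=K(N)\to\infty$ and a vector $z^N_{K-1}$ with two properties. Its $j$th coordinate is a function of $\Gamma_{K,j}$ with mean modulus at most $b$. On $E_K$, defined with $z_K=0$, the difference $u^N-U_{K-1}(z^N_{K-1})$ obeys the bounds in (a) with $k=K$.*

*(c) On $E_k$,*
$$\|I_k(z_k)\|_{-2}\le2^{-k},\qquad\|U_k(z_k)(\tau_{k+1})-U_k(z_k)(0)\|_{-1}\le\delta_k .$$

## 7. Detailed Theory

### 7.1 Proof of Theorem 1

Take $J$ independent copies of the process in Proposition 8(b), independent of $v$. Let $\mathcal F_k$ be generated by $v$ and the Gaussians of level at most $k$. Let $\mathcal F$ be generated by all the $\mathcal F_k$. Then $\bar u$ is $\mathcal F$-measurable.

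**The limit.** By the Borel–Cantelli lemma, almost surely $E_k$ holds for all large $k$. By Proposition 9(a), the paths $U_k(z_k)$ converge in $\mathcal Y$ to a path $u$. It solves (1) classically for $t>0$, and Proposition 9(c) gives $u(0)=\bar u$. Define
$$P(\cdot\,|\,\bar u)=\mathrm{Law}(u\,|\,\bar u).$$
No scheme enters this definition.

**Proof of (1) and (4).** Continue $z^N_{K-1}$ downward by (7), which defines $z_k^N$ for $k<K$. Sum the bounds in Proposition 9(a,b), and the probabilities of the exceptional events, over the levels above $k$. This gives numbers $\vartheta_k\to0$ such that, whenever $K(N)>k$,
$$\mathbb E\operatorname{dist}\big(u^N,U_k(z_k^N)\big)\le\vartheta_k,\qquad\mathbb E\operatorname{dist}\big(u,U_k(z_k)\big)\le\vartheta_k .$$
The map $U_k$ is $\mathcal F_k$-measurable. Both $z_k^N$ and $z_k$ are independent of $\mathcal F_k$, and the total variation distance between their laws tends to zero by Proposition 8(a). Hence
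$$\limsup_N\mathbb E\,d_{BL}\big(\mathrm{Law}(u^N|\mathcal F_k),\mathrm{Law}(u|\mathcal F_k)\big)\le2\vartheta_k .$$

For fixed $L$, the field $\bar u_{\le L}$ is $\mathcal F_k$-measurable for all large $k$. By convexity of $d_{BL}$,
$$\lim_N\mathbb E\,d_{BL}\big(\mathrm{Law}(u^N|\bar u_{\le L}),\mathrm{Law}(u|\bar u_{\le L})\big)=0.$$
Martingale convergence as $L\to\infty$ proves (4).

Every bounded measurable function $a(\bar u)$ is an $L^1$ limit of bounded functions of $\bar u_{\le L}$. So for every bounded Lipschitz $\phi$ on $\mathcal Y$,
$$\mathbb E[a(\bar u)\phi(u^N)]\to\mathbb E[a(\bar u)\phi(u)].\tag{9}$$
This extends to bounded continuous $\phi$, and it implies assertion (1).

**Proof of (2).** We show that the path $u$ and the variables generating $\mathcal F$ together determine the angle $\Theta$ of the first cascade. By Proposition 9(a,c), almost surely for all large $k$,
$$\|u(\tau_{k+1})-v-\zeta_k-I_k(z_k)\|_{-1}\le\sum_{i>k}\delta_i+\delta_k=2\delta_k .$$
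The stream function of $I_k(z_k)$ has coefficient $M_k^2z_{k,1}/8$ at $\xi_{k,1}$, and $M_k^2/8\ge1$. So one Fourier coefficient of $u(\tau_{k+1})-v-\zeta_k$ determines $z_{k,1}$ to within $2\delta_k$.

Since $\mathbb E|z_{k,1}|^{-1}\le C$, almost surely $|z_{k,1}|\ge\delta_k^{1/2}$ for all large $k$. Thus the same coefficient determines $\arg z_{k,1}$ up to an error that tends to zero. It follows that $\Theta=\lim\Theta_k$ is a measurable function of $u$, $v$ and the Gaussians.

Given $\mathcal F$, the angle $\Theta$ is uniform. Hence $\mathrm{Law}(u|\mathcal F)$ has no atoms. The measure $P(\cdot\,|\,\bar u)$ is a mixture of these laws, so it has no atoms either. By (C3), evaluation at any $t>0$ is injective on solutions. So no marginal $P_t$ has atoms.

**Proof of (3).** Suppose that all Fourier coefficients of $u^{N_i}(t)$ converge on a set of data of positive measure. Apply (9) with $a$ supported on that set and $\phi$ depending on finitely many coefficients at time $t$. Then $P_t(\cdot\,|\,\bar u)$ is a Dirac mass almost everywhere on the set. This contradicts assertion (2).

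**Proof of (5).** Enlarge $N_0$ so that
$$\mathbb E\,d_{BL}\big(\mathcal Q(v),\mathcal Q(v_{\le N_0})\big)\le\epsilon_0/3.$$
Write $Z=\nabla^\perp\sum_\eta\sigma_\eta\operatorname{Re}[\gamma_\eta e^{i\eta\cdot x}]$, where $\eta$ runs over a half lattice and the $\gamma_\eta$ are independent standard complex Gaussians.

Keep a finite set of wavevectors. To each retained $\eta$ assign $J_0$ cascades, with $\eta_j=\eta$ and
$$c_j=\sigma_\eta\,(J_0\,\mathbb Er^2)^{-1/2}.$$
Let $z^*_j=r_je^{i\Theta^{(j)}}$ be the variables of Proposition 8(c). The $r_j$ are i.i.d. and $\mathcal F$-measurable. Given $\mathcal F$, the angles are independent and uniform.

By the strong law of large numbers and Lyapunov's central limit theorem, the conditional law of $\sum_{\eta_j=\eta}c_jz_j^*$ tends to the law of $\sigma_\eta\gamma_\eta$ as $J_0\to\infty$. Different wavevectors are conditionally independent. Since $S_{t_0}$ is continuous, we can fix the finite set, and then $J_0$, so that
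$$\mathbb E\,d_{BL}\big(\mathrm{Law}(U_0(z^*)(t_0)\,|\,\mathcal F),\ \mathcal Q(v)\big)\le\epsilon_0/6.$$

The law of $(v,z^*)$ does not depend on $q$ or $\delta$. By Proposition 8(c), $z_0-z^*\to0$ in probability as $q\to0$, uniformly in $\delta$. By Proposition 9(a), $\|u(t_0)-U_0(z_0)(t_0)\|_1\le\delta$ with probability at least $1-\delta$. So for small $q$ and $\delta$,
$$\mathbb E\,d_{BL}\big(\mathrm{Law}(u(t_0)\,|\,\mathcal F),\ \mathcal Q(v)\big)\le\epsilon_0/3.$$
Finally, $v_{\le N_0}=\bar u_{\le N_0}$. Conditioning on $\bar u$ and using convexity gives
$$\mathbb E\,d_{BL}\big(P_{t_0}(\cdot\,|\,\bar u),\mathcal Q(v_{\le N_0})\big)\le2\epsilon_0/3.$$
The triangle inequality completes the proof. ∎

### 7.2 Proof of Corollary 2

We combine the comparison of losses from [1] with a density argument. Let $\mathcal J^N$ and $\mathcal J$ be the denoising losses for $y^N$ and $y$. Constrained minimizers exist by the Arzelà–Ascoli theorem and dominated convergence.

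For fixed $L^*$, the functions $(y,\bar u)\mapsto\mathbb E_{\mathsf n}|D(y+\sigma\mathsf n,\bar u)-y|^2$ are uniformly bounded and uniformly Lipschitz. By Theorem 1(1), $\mathcal J^N\to\mathcal J$ uniformly on the constrained class. Hence
$$\limsup_N\mathcal J(D^{N,L^*})\le\inf_{\mathrm{Lip}(D)\le L^*}\mathcal J(D).$$
Lipschitz maps into the ball are dense in $L^2$ among all maps into the ball. So the right side decreases to $\mathcal J(D_{\rm opt})$ as $L^*\to\infty$, where $D_{\rm opt}$ is the conditional expectation. The claim follows from
$$\mathcal J(D)-\mathcal J(D_{\rm opt})=\|D-D_{\rm opt}\|_{L^2}^2.$$

The proof for regression is the same. The lower bound follows from (9). If the conditional variance vanished for arbitrarily large sets of modes, $P_t$ would be a Dirac mass, contrary to Theorem 1(2). ∎

### 7.3 Mathematical Derivation

#### 7.3.1 Proofs for Sections 6.1 and 6.2

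*Proof of Lemma 3.* (a) Put $\tilde u=u-w$. Estimate each Fourier coefficient, discard the term containing $d_N$, and sum. By (3),
$$\frac d{dt}\|\tilde u\|_{-1}+\|\tilde u\|_1\le2\|w\|_0\|\tilde u\|_0+\|\tilde u\|_0^2+\|\mathsf r\|_{-1}.$$
As long as $\|\tilde u\|_{-1}\le1/4$, Young's inequality gives
$$\frac d{dt}\|\tilde u\|_{-1}+\frac12\|\tilde u\|_1\le4\|w\|_0^2\|\tilde u\|_{-1}+\|\mathsf r\|_{-1}.$$
Gronwall's lemma and continuity in time prove the claim.

We record a consequence of (C1). If a solution of (1) or (2) satisfies $\int\|u\|_0^2\,dt\le Q$, then its $L^2$ norm is bounded in terms of $Q$ and $\tau$ at some time before $\tau/2$. Therefore
$$[u]_{\tau,p}\le C(Q,\tau,p).\tag{10}$$
For such solutions, closeness in $[\cdot]_{\tau,-1}$ implies closeness in every $[\cdot]_{\tau,p}$, by interpolation.

(b) Let $v\in X^{-1}$ and $w=e^{t\Delta}v$. The integral $\int_0^T\|w\|_0^2\,dt$ tends to zero with $T$, and it bounds the residual $B(w,w)$. For small $T$, part (a) bounds the smooth solutions from $v_{\le L}$ in $\mathcal E$ on $[0,T]$, uniformly for large $L$. A second application of (a) shows that they form a Cauchy sequence. The limit is a solution that lies in $X^1$ at almost every time, and (C1) continues it globally. Uniqueness and continuity follow from (a) and (10). ∎

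*Proof of Proposition 4.* Functions of $(s,\theta,y)$ are evaluated at $(n^2t,\eta\cdot x,nx)$, so that $\nabla=n\nabla_y+\eta\,\partial_\theta$. Let $f(s,\theta)$ be the integral (4) taken over $[s,\infty)$. Set
$$u^H=\nabla^\perp[\Psi]=nU+\eta^\perp\partial_\theta\Psi,\qquad U=\nabla_y^\perp\Psi,\qquad u^C=-\nabla^\perp[f(n^2t,\eta\cdot x)].$$
The approximation $u_\infty+u^H+u^C$ has the same initial value as $u_n$. By (C2),
$$\|u^H\|_0\le Cne^{-n^2t/2},\qquad\|u^C\|_1\le Ce^{-n^2t/2}.\tag{11}$$

Suppose that $W(\theta,y)$ is smooth and $\langle W\rangle=0$. Its modes become $l\eta+nm$ with $m\ne0$. Either $|l\eta+nm|\ge n/2$ or $|l|>n/(2|\eta|)$. Omitting the zero mode, we get
$$\|W(\eta\cdot x,nx)\|_{-1}\le\frac2n\sum_{l,m}(1+|\eta||l|)\,|\hat W(l,m)|.\tag{12}$$

The cell equation reads $\partial_sU-\Delta_yU+\operatorname{div}_y(U\otimes U)=-\nabla_y\varpi$, with $\langle\varpi\rangle=0$. Also
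$$-n^3\nabla_y\varpi=-n^2\nabla[\varpi]+n^2\eta\,\partial_\theta\varpi.$$
Expanding in powers of $n$ therefore gives
$$\partial_tu^H-\Delta u^H+B(u^H,u^H)=\mathbb P\big[n^2\partial_\theta\langle U\otimes U\rangle\eta+n^2W_2+nW_1+W_0\big].$$
The $W_i$ do not depend on $n$, and they decay exponentially in $s$ with all derivatives. Moreover $\langle W_2\rangle=0$. Indeed, each term of $W_2$ is a $y$-derivative, is linear in $\Psi$ or $\varpi$, or is the mean-zero part of $\partial_\theta(U\otimes U)\eta$. By (12), the three terms containing the $W_i$ are $O(1/n)$ in $L^1_tX^{-1}$.

For a symmetric matrix function $R(\eta\cdot x)$ we have $\mathbb P\operatorname{div}R=\nabla^\perp(\hat\eta^\perp\cdot R\hat\eta)$. In addition,
$$U\cdot\hat\eta=-\hat\eta^\perp\cdot\nabla_y\Psi,\qquad U\cdot\hat\eta^\perp=\hat\eta\cdot\nabla_y\Psi.$$
So the term containing $\langle U\otimes U\rangle$ equals $-\partial_tu^C$, and it cancels.

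The rest of the residual consists of $\Delta u^C$ and the other quadratic terms. By (3) and (11), its norm in $L^1_tX^{-1}$ is at most
$$\frac Cn+C\int_0^\infty\|u_\infty\|_0\,ne^{-n^2t/2}\,dt.$$
The family of all $u_\infty$ is compact in $L^2_tX^0$, by Lemma 3(b). Split the integral at a small fixed time and apply the Cauchy–Schwarz inequality to each part. This shows that it tends to zero uniformly.

The approximation is bounded in $L^2_tX^0$. Lemma 3(a) now gives
$$\|u_n-u_\infty-u^H-u^C\|_{\mathcal E}\to0.$$
Together with (10) and (11), this proves the first limit in (5). For the second, (12) gives $[u^H]_*=O(1/n)$. Also
$$[u^C]_*\le|\eta|^{-1}\sup_s\sum_{l\ne0}|\hat f(s,l)|\le C_{\mathcal K}/|\eta|.\qquad∎$$

*Proof of Proposition 5.* Put $\lambda=|\xi|^2+d_N(\xi)$ and $a_t=\chi_N(\xi)ae^{-\lambda t}$. Define $\lambda'$ and $a'_t$ in the same way. Let
$$u^H=\nabla^\perp\operatorname{Re}[a_te^{i\xi\cdot x}+a'_te^{i\xi'\cdot x}].$$
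This field solves the linear part of (2). A direct computation shows that the curl of $B(u^H,u^H)$ is
$$\frac\Xi2\operatorname{Re}\big[a_t\bar a'_te^{i(\xi-\xi')\cdot x}-a_ta'_te^{i(\xi+\xi')\cdot x}\big],\qquad\Xi=(|\xi|^2-|\xi'|^2)\,\xi^\perp\cdot\xi'.$$
In both cases $\Xi=O(n^3)$. A mode of wavenumber at least $n$ in this expression therefore contributes $O(1/n)$ to the residual in $L^1_tX^{-1}$.

The only other mode is $\xi+\xi'=\eta$, in case (I). It is cancelled by $\partial_tu^C$, where
$$u^C=-\nabla^\perp\operatorname{Re}[\kappa'aa'e^{-(\lambda+\lambda')t}e^{i\eta\cdot x}],\qquad\kappa'=-\frac{\Xi\,\chi_N(\xi)\chi_N(\xi')}{2|\eta|^2(\lambda+\lambda')}.$$
In this case $\Xi=(2n\,\mathbf e\cdot\eta-|\eta|^2)\,n\,\mathbf e^\perp\cdot\eta$. Hence $|\kappa'|\le|\kappa|+o(1)$. Since $|\kappa|\le1/4$, we also have $[u^C]_*\le R^2/|\eta|$ for large $n$. In case (II), take $u^C=0$.

Use the approximation $(u_\infty)_{\le\sqrt N}+u^H+u^C$. Truncating $u_\infty$ adds the residual
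$$\Pi_NB\big((u_\infty)_{\le\sqrt N},(u_\infty)_{\le\sqrt N}\big)-B(u_\infty,u_\infty)_{\le\sqrt N}.$$
This tends to zero in $L^1_tX^{-1}$, uniformly, because the $u_\infty$ lie in a compact subset of $\mathcal E$ and $N\ge n/2$. The initial error is at most $\|w-w_{\le\sqrt N}\|_{-1}$, which tends to zero uniformly on $\mathcal W$. The bounds (11) hold, and the proof ends like that of Proposition 4. ∎

#### 7.3.2 Proofs for Section 6.3

*Proof of Lemma 6.* The cell flow is a parallel shear, so it solves the heat equation. Its harmonics contribute separately to (4). Only the first depends on $\theta$, and it contributes
$$(\mathbf e\cdot\hat\eta)(\mathbf e\cdot\hat\eta^\perp)\int_0^\infty\tfrac12|\varphi_1+\bar ce^{-i\theta}|^2e^{-2|\mathbf e|^2s}\,ds=\text{const}+\kappa\operatorname{Re}[\varphi_1ce^{i\theta}].\qquad∎$$

*Proof of Lemma 7.* (a) The map $y\mapsto(\mathbf e\cdot y,\mathbf e^\perp\cdot y)$ is a rotation times a dilation, and it preserves averages on the torus. Formula (4) is invariant under the corresponding scaling of (1). So we may take $\mathbf e=(1,0)$.

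**The limit $\varepsilon\to0$.** Put
$$H(y_1)=\tfrac14\operatorname{Re}[ze^{2iy_1}],\qquad\sigma=-H''=\operatorname{Re}[ze^{2iy_1}],\qquad a(y_1)=\bar g_1e^{iy_1}+g_2e^{i\theta}e^{-iy_1}.$$
By (C2),
$$\Psi=M^2e^{-4s}H+\varepsilon\operatorname{Re}[\phi\,e^{iMy_2}]+O(\varepsilon^2e^{-s/2}),$$
where $\phi(s,y_1)$ solves the linearized equation with $\phi(0)=a$.

Set $t=M^2s$, $D=-i\partial_{y_1}$ and $\Omega=(1+D^2/M^2)\phi$. The linearized vorticity equation is
$$\partial_t\Omega+iMe^{-4t/M^2}H'\,(\Omega-4M^{-2}\phi)=-(1+D^2/M^2)\,\Omega,\tag{13}$$
with $\Omega(0)=(1+M^{-2})a$.

The $y_2$-average of $\Psi$ contributes nothing to $\langle\partial_1\Psi\,\partial_2\Psi\rangle$. Hence, uniformly in $\theta$ and locally uniformly in the parameters,
$$\varepsilon^{-2}f\to\frac12\int_0^\infty\big\langle\bar\Omega\;\mathfrak m(D/M)\,\Omega\big\rangle\,dt,\qquad\mathfrak m(p)=\frac p{(1+p^2)^2}.\tag{14}$$

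**The limit $M\to\infty$.** Since $\|\phi\|_{L^2}\le\|\Omega\|_{L^2}$, solutions of (13) satisfy
$$\frac d{dt}\|\Omega\|_{L^2}\le-\big(1-4\|H'\|_\infty/M\big)\|\Omega\|_{L^2}.$$
For large $M$ the evolution is therefore contracting, and the tail of the integral in (14) is uniformly small.

On bounded time intervals, the function
$$\Omega_0=e^{-iMtH'}\,a\,e^{-t-\sigma^2t^3/3}$$
satisfies (13) and its initial condition up to $O(1/M)$ in $L^2$. So $\Omega=\Omega_0+O(1/M)$ there.

Write $\mathfrak m(p)=\int\check{\mathfrak m}(\lambda)e^{i\lambda p}\,d\lambda$, where $\check{\mathfrak m}$ decays exponentially. The operator $e^{i\lambda D/M}$ is translation by $\lambda/M$. Taylor's formula gives
$$e^{i\lambda D/M}\Omega_0=e^{i\lambda t\sigma}\Omega_0+O\big((|\lambda|+\lambda^2)/M\big).$$
Thus $\mathfrak m(D/M)\Omega_0=\mathfrak m(t\sigma)\Omega_0+O(1/M)$, and the right side of (14) tends to $\frac12\langle|a|^2\rho(\sigma)\rangle$.

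Finally,
$$|a|^2=|g_1|^2+|g_2|^2+2\operatorname{Re}[\bar g_1\bar g_2e^{-i\theta}e^{2iy_1}].$$
Since $\rho$ is odd, the substitution $\beta=2y_1+\arg z$ gives
$$\tfrac12\langle|a|^2\rho(\sigma)\rangle=\operatorname{Re}[g_1g_2\mathbf G(z)e^{i\theta}].$$
All estimates are locally uniform in $(z,g_1,g_2)$.

(b) Smoothness follows by differentiating under the integral. For $\sigma>0$, the defining formula shows that $\rho(\sigma)/\sigma$ is positive, is at most $1/4$, and has a negative derivative. Substituting $\tau=\sigma t$ gives
$$\sigma\rho(\sigma)=\int_0^\infty\frac\tau{(1+\tau^2)^2}\,e^{-2(\tau+\tau^3/3)/\sigma}\,d\tau.$$
This is at most $1/2$ and has a positive derivative.

Now average over $\beta$ with $\sigma=r|\cos\beta|$. We obtain $(G/r)'<0<(rG)'$ and $0<G\le\min(r/8,\,1/(2r))$. These inequalities imply the claims. ∎

#### 7.3.3 Proof of Proposition 8

**Step 1: moments.** Let $V(z)=|z|+|z|^{-1}$. For a standard complex Gaussian $h$ and any $a\in\mathbb C$,
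$$\mathbb E|a+q_kh|^{-1}\le C/(|a|+q_k).$$
By (6), Lemma 7(b) and $\mathbb E|g_{k,i}|^{-1}<\infty$, there is an absolute constant $C_1$ such that
$$\mathbb E\big[|z_{k-1}|^{-1}\,\big|\,z_k\big]\le\frac{C_1}A\min\big(V(z_k),\,q_k^{-1}\big).$$
We take $C_1$ large enough that the bound by $V$ also holds for the *ideal* recursion
$$z_{k-1}=Ag_{k,1}g_{k,2}g_{k,3}\mathbf G(z_k).$$
Fix $A=2C_1$. Then
$$\mathbb E|z_{k-1}|^{-1}\le\tfrac12\big(b+\mathbb E|z_k|^{-1}\big),\qquad\mathbb E|z_{K-2}|^{-1}\le K^2/q.$$
For large $K$ it follows that
$$\mathbb EV(z_k)\le2b+1\qquad(k\le K/2).\tag{15}$$

**Step 2: the ideal modulus.** This is a standard argument for iterated random maps [24]. Define
$$\gamma(\ell)=\log G(e^\ell),\qquad T_k(\ell)=\gamma(\ell)+\log|Ag_{k,1}g_{k,2}g_{k,3}|,\qquad T_{k,m}=T_{k+1}\circ\dots\circ T_m.$$
By Lemma 7(b), $|\gamma'|<1$ everywhere.

First compose the maps in the opposite order. Let $x_i$ be the resulting orbit of $0$, and let $\Delta_i$ be the length of the image of $[-R,R]$. That image lies within distance $R$ of $x_i$, so
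$$\Delta_{i+1}\le\Delta_i\max_{|x-x_i|\le R}|\gamma'(x)|.$$
By Step 1, $\sup_i\mathbb Ee^{|x_i|}<\infty$. Fatou's lemma gives $\liminf|x_i|<\infty$ almost surely. Therefore $\Delta_i\to0$ almost surely.

The maps are i.i.d., so the length of $T_{k,m}([-R,R])$ tends to zero in probability as $m\to\infty$. The variables $T_{m,m'}(0)$ are tight. Hence $T_{k,m}(0)$ is Cauchy in probability. Call its limit $\ell_k$. The law of $\ell_k$ does not depend on $k$, and
$$T_{k,m}(L_m)\to\ell_k\quad\text{in probability, for every tight sequence }(L_m).\tag{16}$$
Put $r=e^{\ell_0}$. Since $r\le A|g_{1,1}g_{1,2}g_{1,3}|$, all its moments are finite.

**Step 3: comparison with the ideal recursion.** Write (7) as
$$z_{i-1}=Ag_{i,1}g_{i,2}g_{i,3}\,\mathbf G(z_i)(1+\omega_i),\qquad|\omega_i|\le\frac{q_i(1+|h_i|)V(z_i)}{G(1)\,|g_{i,1}g_{i,2}|}.$$
By (15), $\mathbb E|\omega_i|\le Cq_i$ for $i\le K/2$.

Let $W=\sum_{k<i\le m}|\omega_i|$. The maps $T_i$ are nonexpansive, and $\Theta_{i-1}=\Theta_i+\arg(1+\omega_i)$. So on the event $W\le1/2$,
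$$\big|\log|z_k|-T_{k,m}(\log|z_m|)\big|\le2W,\qquad\operatorname{dist}(\Theta_k,\Theta_m)\le2W.\tag{17}$$
Take $m=\lfloor K/2\rfloor$. Then (15), (16) and Markov's inequality give
$$\limsup_{K\to\infty}\mathbb E\min\big(1,\big|\log|z_k|-\ell_k\big|\big)\le\frac{Cq}{k+1}.\tag{18}$$

**Step 4: total variation.** Write $z_{k-1}=Ag_{k,3}Y$, and put $Y'=|g_{k,1}g_{k,2}|\,G(e^{\ell_k})$. The pair $(Y,Y')$ is independent of $g_{k,3}$. The law $\pi$ of $Ag_{k,3}Y'$ depends on neither $k$ nor $K$.

For fixed nonzero $y$ and $y'$, the laws of $g_{k,3}y$ and $g_{k,3}y'$ differ in total variation by at most $C\min(1,|\log|y/y'||)$. By (18) and the bound on $\omega_k$,
$$\limsup_K\|\mathrm{Law}(z_{k-1})-\pi\|_{TV}\le Cq/k.$$
This holds for every sequence of starting variables.

The transition kernels of (7) do not depend on $K$, and they do not increase total variation. So at any fixed level, the laws for two choices of starting level and starting variable are asymptotically within $2Cq/k$ of each other, for every large $k$. This proves (a).

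**Step 5: the limit process.** The laws $\pi_k$ are rotation invariant, because of the factor $g_{k+1,3}$. They are also consistent under the transition kernels. Kolmogorov's extension theorem therefore gives the process in (b), and Fatou's lemma preserves the moment bounds.

For this process, $\mathbb E\sum_i|\omega_i|\le Cq$. Hence $\Theta_k$ converges almost surely. For $m\ge k$, the angle $\Theta_m$ is uniform and independent of $\Gamma_1,\dots,\Gamma_k$, so the same is true of $\Theta$. Since $k$ is arbitrary, (b) follows. Taking $k=0$ and $m\to\infty$ in (17), and using (16), proves (c). ∎

#### 7.3.4 Proof of Proposition 9

**Removing one level.** Order the blocks by level, then by $j$, with each amplifier before its limiter. Their frequencies, $n'$ for an amplifier and $n$ for a limiter, will increase rapidly in this order.

Consider the datum of $U_k(z_k)$ on $E_k$. Its last block is the limiter $(k,J)$. Together with the $J$th mode of $I_k(z_k)$, this block is the cell datum of Lemma 7 evaluated at $(\theta,y)=(n'\mathbf e\cdot x,\,nx)$. Proposition 4 replaces it by a shear $f(n'\mathbf e\cdot x)$ whose first harmonic is $\varepsilon_k^2F_k(z_{k,J},g_1,g_2)$.

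This shear and the amplifier $(k,J)$ form the cell datum of Lemma 6, evaluated at $(\theta,y)=(\xi_{k-1,J}\cdot x,\,n'x)$. Proposition 4 replaces them by the stream function
$$\beta_{k-1,J}\operatorname{Re}\big[Ag_3(F_k+q_kh)\,e^{i\xi_{k-1,J}\cdot x}\big].$$
This is the $J$th mode of $I_{k-1}(z_{k-1})$. Repeat for $j=J-1,\dots,1$. After $2J$ replacements we reach the datum of $U_{k-1}(z_{k-1})$.

**Choice of frequencies.** On $E_k$, the cell data in these replacements lie in compact sets that are determined by the amplitudes and directions alone. The same is true of the outputs. We enlarge these sets to include zero inputs and the outputs allowed by Proposition 5. In particular, all the constants $C_{\mathcal K}$, and the constants $R^2$ of Proposition 5, are known before any frequency is chosen.

When a block is replaced, the rest $w$ of the datum consists of $v$, earlier blocks, and signals at wavevectors that were fixed earlier. So $w$ lies in a compact subset of $X^{-1}$ that does not depend on the frequency of this block or of any later one.

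We can therefore choose the frequencies in order. Before starting level $k$, choose $\tau_k<\min(t_0,\tau_{k-1},1/k)$. For $k\ge2$, take it so small that the second bound in (c) holds at level $k-1$. This is possible by Lemma 3(b) and compactness. Then take each frequency in level $k$ so large that:

1. For its block, the terms in Propositions 4 and 5 that tend to zero are at most $\delta_k/(4J)$, with $\tau=\tau_k$ and $p=k$.
2. For the block that will feed it, the terms $C_{\mathcal K}/|\eta|$ and $R^2/|\eta|$ are at most $2^{-k-1}/(4J)$. The vector $\eta$ there is a multiple of the frequency now being chosen.
3. Both wavevectors of its block are longer than half the frequency, longer than $N_0$, and longer than all earlier wavevectors.
4. It exceeds $J\exp(2^ka_k)$. Here $a_k\ge1$ bounds $M_k^2R_k$ and all deterministic coefficients in level $k$.

Conditions 1 and 2 give (a). Condition 4 gives the first bound in (c). With condition 3, it also gives, for every $\alpha>0$,
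$$\mathbb E\|\zeta\|_{-1-\alpha}\le C_\alpha J\sum_ka_ke^{-\alpha2^ka_k}<\infty.$$

**The cutoff.** Given $N$, consider the last block that has a wavevector of length at most $N$, and let $K$ be its level. The multiplier $\chi_N$ annihilates all later blocks. By condition 3, $N$ is at least half the frequency of this block. Proposition 5 removes it and replaces the scheme by the exact flow. The earlier blocks of level $K$ are then removed as above, with $z_K=0$.

This takes at most $2J$ replacements, so the bounds in (a) hold. The resulting coordinate $z^N_{K-1,j}$ is:

- $0$, if the amplifier $(K,j)$ is annihilated;
- $(\kappa'/\kappa)Ag_3q_Kh$, if that amplifier is the last block;
- $Ag_3q_Kh$, if the limiter $(K,j)$ is the last block;
- the value given by (7) with $z_K=0$, otherwise.

We use these formulas outside $E_K$ as well. In every case the coordinate is a function of $\Gamma_{K,j}$ with modulus at most $2Aq_K|g_3|(1+|h|)$. Its mean modulus is therefore at most $b$. This proves (b). ∎

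## References

[1] R. Molinaro, S. Lanthaler, B. Raonić, T. Rohner, V. Armegioiu, S. Simonis, D. Grund, Y. Ramic, Z. Y. Wan, F. Sha, S. Mishra, L. Zepeda-Núñez. Generative AI for fast and accurate statistical computation of fluids. arXiv:2409.18359.

[2] U. S. Fjordholm, K. Lye, S. Mishra, F. Weber. Statistical solutions of hyperbolic systems of conservation laws: numerical approximation. *Math. Models Methods Appl. Sci.* 30 (2020).

[3] S. Lanthaler, S. Mishra, C. Parés-Pulido. Statistical solutions of the incompressible Euler equations. *Math. Models Methods Appl. Sci.* 31 (2021).

[4] A. Nahmod, N. Pavlović, G. Staffilani. Almost sure existence of global weak solutions for supercritical Navier–Stokes equations. *SIAM J. Math. Anal.* 45 (2013).

[5] Z. Lei, F. Lin. Global mild solutions of Navier–Stokes equations. *Comm. Pure Appl. Math.* 64 (2011).

[6] E. Tadmor. Convergence of spectral methods for nonlinear conservation laws. *SIAM J. Numer. Anal.* 26 (1989).

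[7] B. Tsirelson. An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.* 20 (1975).

[8] M. Yor. Tsirel'son's equation in discrete time. *Probab. Theory Related Fields* 91 (1992).

[9] M. P. Coiculescu, S. Palasek. Non-uniqueness of smooth solutions of the Navier–Stokes equations from critical data. arXiv:2503.14699.

[10] A. Cheskidov, M. Dai, S. Palasek. Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier–Stokes equations. Preprint, 2025.

[11] J. Bourgain, N. Pavlović. Ill-posedness of the Navier–Stokes equations in a critical space in 3D. *J. Funct. Anal.* 255 (2008).

[12] W. Thomson (Lord Kelvin). Stability of fluid motion: rectilineal motion of viscous fluid between two parallel planes. *Phil. Mag.* 24 (1887).

[13] R. H. Kraichnan. Eddy viscosity in two and three dimensions. *J. Atmos. Sci.* 33 (1976).

[14] T. Y. Hou, X. Qin, P. Song, W. Zhang. Nonuniqueness of the 2D Euler evolutions with $L^1\cap L^p$ vorticity. arXiv:2610.40553.

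[15] H. Choi. Nonuniqueness of solutions to 2D incompressible Euler equations with unbounded vorticity. arXiv:2610.37653.

[16] E. N. Lorenz. The predictability of a flow which possesses many scales of motion. *Tellus* 21 (1969).

[17] D. Bandak, A. A. Mailybaev, G. L. Eyink, N. Goldenfeld. Spontaneous stochasticity amplifies even thermal noise to the largest scales of turbulence in a few eddy turnover times. arXiv:2401.13881.

[18] A. A. Mailybaev, A. Raibekas. Spontaneously stochastic Arnold's cat. *Arnold Math. J.* 9 (2023).

[19] A. A. Mailybaev, L. Moriconi. Renormalization-group perspective on spontaneous stochasticity. arXiv:2602.24221.

[20] G. Li, J. Li, T. Oh, N. Tzvetkov. Probabilistic well-posedness of dispersive PDEs beyond variance blowup I: Benjamin–Bona–Mahony equation. Preprint, 2025.

[21] J. L. Grafen, T. Rohner, S. Simonis. Computing statistical Euler limits of the Navier–Stokes equations in three dimensions. arXiv:2608.23786.

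[22] V. Armegioiu. Statistical error bounds for generative solvers of chaotic PDEs: Wasserstein stability, generalization, and turbulence. arXiv:2602.18794.

[23] P. Constantin, C. Foias. *Navier–Stokes Equations.* University of Chicago Press, 1988.

[24] P. Diaconis, D. Freedman. Iterated random functions. *SIAM Rev.* 41 (1999).
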